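\documentclass{article}
\title{A Mean--Mode Theorem for $A$-Hypergeometric Distributions \\ of $R_{10}$-Free Unimodular Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amssymb,amsmath,amsthm}
\newcommand\Z{\mathbb{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\capa{{\rm cap}}
\def\qed{\hfill$\square$\bigbreak}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

Abstract:
Let $A$ be a unimodular configuration whose matroid has no $R_{10}$ minor.
This class contains the two-way contingency tables with arbitrary structural zeros
and all unimodular hierarchical models.
We prove that, for all marginal sums and all parameters, the mean of the
$A$-hypergeometric distribution can be moved onto the log-affine model by adding a number
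between $0$ and $1$ to each cell. Unimodularity is necessary for this property.
For the same class it follows that a conditional maximum likelihood estimate is exactly
an unconditional one for a table with such pseudo-counts,
and that a mean which is an integer table is the unique mode.
The proofs rest on an inequality of arbitrarily high degree among contiguous
$A$-hypergeometric polynomials.
For unimodular configurations with an $R_{10}$ minor we obtain only corrections between $-1$ and $1$.

\section{Introduction} \label{sec:intro}

Throughout, $\N=\{0,1,2,\ldots\}$, and $A=(a_1,\ldots,a_n)$ is a configuration matrix,
that is, a $d\times n$ integer matrix of rank $d$ whose row space contains ${\bf 1}=(1,\ldots,1)$.
For $\beta\in\N A$ and $p\in\R_{>0}^n$, the $A$-hypergeometric polynomial and the
$A$-hypergeometric distribution are
$$
 Z(\beta;p)=\sum_{u\in\N^n,\ Au=\beta}\frac{p^u}{u!},\qquad
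 P(U=u)=\frac{p^u}{u!\,Z(\beta;p)}\quad (Au=\beta).
$$
This is the law of independent Poisson counts given $AU=\beta$.
We write $\eta=E[U]$ for its mean and
$$
 {\cal M}(p)=\{q\in\R_{>0}^n \,|\, \log q\in\log p+{\rm Im}\,A^T\}
$$
for the log-affine model with the same generalized odds ratios as $p$.
Conditional inference is governed by $\eta$, which is hard to compute.
Unconditional inference is governed by ${\cal M}(p)$, which is explicit.

Takayama, Kuriki and Takemura \cite{tkt} studied the moment map $p\mapsto\eta$,
whose inverse is the conditional maximum likelihood estimate (MLE).
They proved that, with $p$ fixed and $\beta$ tending to infinity along a ray in the interior of
$\R_{\ge0}A$, the mean is asymptotically equivalent to the point of ${\cal M}(p)$ given by
iterative proportional scaling. On this basis they proposed the observed table as an initial value
for computing the conditional MLE.
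Limit theorems for two-way tables of growing size are given in \cite{dlp}.
For a finite sample, $\eta$ does not lie on ${\cal M}(p)$ in general \cite{mano}.

We ask what exact relation lies behind the asymptotic one.
Call $A$ {\it unimodular} if its non-zero $d\times d$ minors have the same absolute value.
Call it {\it $R_{10}$-free} if its matroid has no minor isomorphic to $R_{10}$,
the matroid of the ten vectors $e_i+e_j$ $(i<j)$ in $\R^5$.
All graphic and cographic configurations are $R_{10}$-free.
For $R_{10}$-free unimodular $A$ we prove that, for every $\beta$ and $p$,
\begin{equation} \label{eq:main}
 \eta+h\in{\cal M}(p)\quad\mbox{for some } h\in[0,1]^n .
\end{equation}
The interval $[0,1]$ does not depend on the size of the table, the sample size, or the odds ratios.
One consequence is that the observed table is the most probable table under its own conditional MLE.
This is a multivariate counterpart of Darroch's theorem \cite{darroch} that an integer mean of a sum of
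independent Bernoulli variables is its mode.
Darroch's theorem covers the $2\times2$ table, whose cells are such sums \cite{kou-ying}.

The step from $Z$ to (\ref{eq:main}) requires a concavity property in $\beta$.
Barvinok \cite{barvinok} asked whether weighted counts of contingency tables are log-concave in the margins.
Leake and Mohammadi Yekta \cite{lm} proved log-concavity on lines for unimodular matrices
and asked about general convex combinations \cite[Question 1.6]{lm}.
We need a case which is not on a line, namely the barycenter of the simplex spanned by a circuit of $A$.

In section \ref{sec:pair}, we prepare an inequality for products of two contiguous polynomials and
a discrete Pr\'ekopa--Leindler inequality.
In section \ref{sec:circuit}, we combine them with Seymour's decomposition of regular matroids
to prove the inequality for circuits (Theorem \ref{th:circuit}).
In section \ref{sec:moment}, we prove (\ref{eq:main}) and show that it forces unimodularity
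(Theorem \ref{th:main}). This determines the hierarchical models for which it holds
(Corollary \ref{cor:hier}).
We have not been able to remove the assumption on $R_{10}$; without it we prove the weaker
Proposition \ref{prop:all}.
Finally, in section \ref{sec:mle}, we derive the mean--mode theorem (Theorem \ref{th:mode})
and the description of the conditional MLE (Theorem \ref{th:mle}).

\section{Contiguous Polynomials and Rounding} \label{sec:pair}

In this section and the next, $A$ is unimodular and $\Lambda=\Z A$.
We allow more general weights. Let $w_1,\ldots,w_n$ be non-negative log-concave sequences on $\Z$
whose supports are intervals in $\N$, and set
\begin{equation} \label{eq:Zw}
 Z(\gamma)=\sum_{Au=\gamma}\ \prod_{i=1}^n w_i(u_i),\qquad \gamma\in\Lambda .
\end{equation}
The sum is finite. The choice $w_i(x)=p_i^x/x!$ gives $Z(\gamma;p)$.

A {\it unimodular system} in a real vector space $W$ is a finite spanning set $R=-R$ of non-zero
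vectors such that all bases of $W$ contained in $R$ generate the same lattice.
Thus $\pm A=\{\pm a_1,\ldots,\pm a_n\}$ is a unimodular system.
A {\it cocircuit form} of $R$ is a linear form $y$ which maps the lattice onto $\Z$ and whose kernel is
spanned by elements of $R$. We use the following standard facts.
\begin{itemize}
\item If $K$ is spanned by elements of $R$, then $R\cap K$ is a unimodular system which generates all
lattice points of $K$. The non-zero images of $R$ in $W/K$ also form a unimodular system.
\item A minimal linear relation among elements of $R$ has coefficients $\pm1$ up to scaling.
\item For a lattice vector $v\ne0$, the set $R\cup\{\pm v\}$ is unimodular if and only if $|y(v)|\le1$
for all cocircuit forms $y$.
\item A {\it pair} $\{\pm a\}$ is a maximal unimodular system in a line, and a {\it hexagon}
$\{\pm a,\pm b,\pm(a+b)\}$ is a maximal one in a plane.
\end{itemize}
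A {\it link} is the empty set, a pair, or a hexagon.
We call $v\in\Lambda$ {\it short} if $|y(v)|\le 1$ for every cocircuit form $y$ of $\pm A$.
The columns of $A$ and the vector $0$ are short.

\begin{lemma} \label{lm:pair}
Let $\gamma_1,\ldots,\gamma_4\in\Lambda$. If $\gamma_1+\gamma_2=\gamma_3+\gamma_4$ and
$\gamma_3-\gamma_4$ is short, then
$Z(\gamma_1)Z(\gamma_2)\le Z(\gamma_3)Z(\gamma_4)$.
\end{lemma}

{\it Proof}\/.
Set $\sigma=\gamma_1+\gamma_2$.
Call a non-empty integer box $B=\{x\in\Z^n\,|\,l\le x\le l'\}$, with $l,l'\in\Z^n$,
{\it admissible} if $A(l+l')=\sigma$.
Let $N_B(\gamma)$ be the number of $x\in B$ with $Ax=\gamma$.
For $j=1,3$ we have
\begin{equation} \label{eq:product}
 Z(\gamma_j)Z(\sigma-\gamma_j)=\sum_{As=\sigma}\ \sum_{Ax=\gamma_j}\ \prod_i w_i(x_i)w_i(s_i-x_i).
\end{equation}
The sequence $w_i(x)w_i(s_i-x)$ is unimodal and symmetric about $s_i/2$, so it is a non-negative
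combination of indicator functions of intervals with this center.
Hence it suffices to prove $N_B(\gamma_1)\le N_B(\gamma_3)$ for admissible $B$.
We use induction on $|B|$.

Reflection in the center of $B$ gives $N_B(\gamma_j)=N_B(\sigma-\gamma_j)$.
Applying (\ref{eq:product}) to the indicator function of $B$, we obtain
$$
 N_B(\gamma_j)^2=\sum_{As=\sigma}N_{B\cap(s-B)}(\gamma_j).
$$
The term $s=l+l'$ is $N_B(\gamma_j)$. Every other box $B\cap(s-B)$ is either empty or admissible and
smaller than $B$. Therefore
$$
 N_B(\gamma_1)^2-N_B(\gamma_1)\le N_B(\gamma_3)^2-N_B(\gamma_3).
$$
It remains to exclude the case $N_B(\gamma_1)=1$, $N_B(\gamma_3)=0$.

If $N_B(\gamma_1)>0$, the zonotope $A\,{\rm conv}(B)$ contains $\gamma_1$ and $\gamma_2$.
Its edges are parallel to columns of $A$, so it is defined by bounds on the cocircuit forms $y$ of $\pm A$.
The integers $y(\gamma_3)$ and $y(\gamma_4)$ differ by at most one and have the same sum as
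$y(\gamma_1)$ and $y(\gamma_2)$. Hence they lie between these two, and the zonotope contains $\gamma_3$.
Take a vertex of $\{x\in{\rm conv}(B)\,|\,Ax=\gamma_3\}$.
Its coordinates strictly between their bounds belong to linearly independent columns, which are part of a
basis of $\Lambda$. So the vertex is integral and $N_B(\gamma_3)>0$.
\qed

{\it Remark} 1.
The squaring argument is due to Csikv\'ari and Imolay \cite{ci}, who used it for orientations of graphs.
It was extended to boxes in \cite{lm}, where the case $\gamma_3=\gamma_4$ is treated.
Lemma \ref{lm:pair} is an adaptation of that proof.
\medbreak

\begin{lemma} \label{lm:balance}
Let $H$ be a link of short vectors, $\gamma\in\Lambda$, and $F(x)=Z(\gamma+x)$.
Suppose that $x_1,\ldots,x_k$ and $\bar x_1,\ldots,\bar x_k$ in $\Z H$ have the same sum, and that all
differences $\bar x_i-\bar x_j$ lie in $H\cup\{0\}$. Then $\prod_j F(x_j)\le\prod_j F(\bar x_j)$.
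\end{lemma}

{\it Proof}\/.
Take a Euclidean norm for which $H$ is the set of shortest non-zero vectors of $\Z H$.
Every class of $\Z H/2\Z H$ meets $H\cup\{0\}$.
So if $x_i-x_j\notin H\cup\{0\}$, we can replace $x_i,x_j$ by two points with the same sum and with
difference in $H\cup\{0\}$. This decreases $\sum|x_j|^2$, and by Lemma \ref{lm:pair} it does not decrease
the product. The process ends with a family of vertices of one cell in the standard subdivision of the line
into intervals, or of the plane into triangles.
The multiplicities in such a family are determined by the barycentric coordinates of its mean.
Hence it is $\bar x_1,\ldots,\bar x_k$ up to order.
\qed

\begin{lemma} \label{lm:PL}
Let $f_1,\ldots,f_k,g_0,\ldots,g_{k-1}$ be non-negative functions on $\Z^m$ with finite supports.
Suppose that, for all $x^1,\ldots,x^k\in\Z^m$,
$$
 \prod_{j=1}^k f_j(x^j)\le\prod_{l=0}^{k-1}
 g_l\left(\left\lfloor\frac{x^1+\cdots+x^k+l{\bf 1}}{k}\right\rfloor\right),
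$$
where the floor is taken in each coordinate. Then
$\prod_j\sum_x f_j(x)\le\prod_l\sum_x g_l(x)$.
\end{lemma}

{\it Proof}\/.
The case $m=1$ shows that the hypothesis is preserved by summing over one coordinate.
So we may assume $m=1$. We may also assume that the $f_j$ are non-zero and, after a translation,
supported in $\{0,\ldots,M\}$.

Let $c_{j,0}\le\cdots\le c_{j,M-1}$ be the values at $0,\ldots,M-1$ of the distribution function of
$f_j/\sum f_j$. For $t$ uniform on $(0,1)$, set
$$
 X_j=\#\{i\,|\,c_{j,i}<t\},\qquad Y_l=\lfloor(X_1+\cdots+X_k+l)/k\rfloor .
$$
Then $X_j$ has the law $f_j/\sum f_j$.
Sort all the $c_{j,i}$ as $\tau_1\le\cdots\le\tau_{kM}$, and put $\tau_i=0$ for $i\le0$ and $\tau_i=1$
for $i>kM$. We have $P(\sum X_j\ge s)=1-\tau_s$.
Writing $\phi(x)=-x\log x$ and ${\rm Ent}$ for the entropy, we get
$$
 \sum_l{\rm Ent}(Y_l)=\sum_{i=1-k}^{kM}\phi(\tau_{i+k}-\tau_i).
$$
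The quantity $\sum_j{\rm Ent}(X_j)$ is also a sum of $\phi$ over lengths of intervals.
These intervals have the same left ends $\tau_{1-k},\ldots,\tau_{kM}$ and the same right ends
$\tau_1,\ldots,\tau_{kM+k}$, possibly matched in another order.
Since $\phi$ is concave, exchanging the right ends of two nested intervals does not decrease the sum.
Such exchanges lead to the increasing matching, so $\sum{\rm Ent}(X_j)\le\sum{\rm Ent}(Y_l)$.
By the hypothesis and Jensen's inequality,
\begin{align*}
 \sum_j\log\sum f_j&=\sum_j\bigl({\rm Ent}(X_j)+E[\log f_j(X_j)]\bigr)\\
 &\le\sum_l\bigl({\rm Ent}(Y_l)+E[\log g_l(Y_l)]\bigr)\le\sum_l\log\sum g_l .
\end{align*}
\qed

{\it Remark} 2.
For $k=2$, Lemma \ref{lm:PL} is due to Klartag and Lehec \cite{kl}, and the approach by entropy and
monotone coupling is that of \cite{grst}.
On $\{0,1\}^m$ it is the $2k$ functions theorem of \cite{ak}, \cite{rs}.

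\section{Circuit Inequality and Regular Matroids} \label{sec:circuit}

\begin{theorem} \label{th:circuit}
Let $A$ be unimodular and $R_{10}$-free. Let $Z$ be as in (\ref{eq:Zw}), and suppose $Z(\beta)>0$.
\begin{enumerate}
\item If $b_1,\ldots,b_k\in\pm A$ are linearly independent and $b_0=b_1+\cdots+b_k$ lies in $\pm A$, then
\begin{equation} \label{eq:path}
 Z(\beta+b_1)\cdots Z(\beta+b_k)\le Z(\beta+b_0)\,Z(\beta)^{k-1}.
\end{equation}
\item If $c_0,\ldots,c_k\in\pm A$ have the sum $0$ and $c_1,\ldots,c_k$ are linearly independent, then
\begin{equation} \label{eq:cycle}
 Z(\beta+c_0)\cdots Z(\beta+c_k)\le Z(\beta)^{k+1}.
\end{equation}
\end{enumerate}
\end{theorem}

For these $A$, inequality (\ref{eq:cycle}) answers the question of \cite{barvinok}, \cite{lm} for the uniform
distribution on the points $\beta+c_j$.

We first explain how a unimodular system $R$ in $W$ is cut into pieces.
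A {\it separation} of $R$ consists of two proper subspaces $W_1,W_2$ of $W$, spanned by elements of $R$,
with $R\subset W_1\cup W_2$. Its {\it order} is $\dim(W_1\cap W_2)$.
The matroid of $R$, with $\pm a$ counted once, is simple and regular. We quote two theorems.
\begin{itemize}
\item (Seymour \cite{seymour}; see \cite[Chapter 13]{oxley}.)
An internally $4$-connected regular matroid is graphic, cographic, or isomorphic to $R_{10}$.
\item (See \cite[Chapters 6, 10]{oxley}.)
A unimodular system is determined by its matroid up to a linear isomorphism.
\end{itemize}
A matroid of rank $r$ fails to be internally $4$-connected when, for $c=0$, $1$ or $2$, it has a
partition into two sets whose ranks add up to at most $r+c$ and whose sizes are both at least $1$, $2$ or $4$
respectively. In a simple regular matroid both sets then have rank at least $c+1$, so both span proper
subspaces. Hence a system with no separation of order at most $2$ is graphic, cographic, or $R_{10}$.

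The next lemma is a form of the standard description of $1$-, $2$- and $3$-sums.
We prove it because we need it for actual vectors.

\begin{lemma} \label{lm:sep}
Let $(W_1,W_2)$ be a separation of $R$ of the least possible order, and suppose that this order is at most $2$.
Then $L=W_1\cap W_2$ is spanned by a link $H$ of lattice vectors such that $R\cup H$ is unimodular.
\end{lemma}

{\it Proof}\/.
We may assume $L\ne0$. Let $\Lambda_L$ be the set of lattice points of $L$.
For a complement $K_i$ of $L$ in $W_i$ spanned by elements of $R$, let $S(K_i)$ be the set of non-zero
images of $R\cap W_i$ under the projection to $L$ along $K_i$. It spans $L$.
The projection of $R$ to $W_1$ along $K_2$ is unimodular and contains $R\cap W_1$.
Hence $S(K_2)\subset\Lambda_L$, and likewise $S(K_1)\subset\Lambda_L$.
Projecting along $K_1+K_2$, we see that $S(K_1)\cup S(K_2)$ is a unimodular system with lattice $\Lambda_L$.
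Let $S_i$ be the union of the $S(K_i)$ over all choices of $K_i$.

Let $G$ be a hyperplane of $W_i$ which is spanned by elements of $R$ and does not contain $L$.
Choosing among these elements a basis modulo $L$, we find that
\begin{equation} \label{eq:hyp}
 \mbox{$G$ contains some $K_i$, and $G\cap L$ is spanned by elements of $S(K_i)$.}
\end{equation}
Let $y$ be a cocircuit form of $R$ with $y|_L\ne0$.
Its kernel has a basis in $R$ with at least $\dim W_1+\dim W_2-3$ elements.
So for some $i$, at least $\dim W_i-1$ of them lie in $W_i$, and (\ref{eq:hyp}) applies to
$G=W_i\cap{\rm Ker}\,y$. Then $y$ takes only the values $0,\pm1$ on $S(K_i)$, and so $y(\Lambda_L)=\Z$.
If $\dim L=1$, this shows that the generators of $\Lambda_L$ can be added to $R$.

Let $\dim L=2$, and identify $\Lambda_L$ with $\Z^2$. We have shown that $y|_L=\pm\det(s,\cdot)$ for some
$s\in S_1\cup S_2$, and that $|\det(s_1,s_2)|\le1$ for all $s_1\in S_1$, $s_2\in S_2$.

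We claim that each $S_i$ contains at least three pairs. Suppose that $S_2=\{\pm e,\pm f\}$.
By (\ref{eq:hyp}), every hyperplane of $W_2$ spanned by elements of $R$ contains $e$ or $f$.
Hence no cocircuit of the vector matroid $(R\cap W_2)\cup\{e,f\}$ contains both $e$ and $f$, and they lie
in different components. Thus $W_2=W'\oplus W''$ with $e\in W'$, $f\in W''$ and
$R\cap W_2\subset W'\cup W''$. Since $\dim W_2\ge3$, we may assume $\dim W'\ge2$.
Then $(W',W_1+W'')$ is a separation with intersection $\R e$, which contradicts the minimality.

Take a basis $e,f$ of $\Z^2$ in $S_1$. Then $S_2\subset\{\pm e,\pm f,\pm e\pm f\}$.
If $S_2$ contained both $e+f$ and $e-f$, we would have $S_1=\{\pm e,\pm f\}$.
So $S_2$ is a hexagon $H$, and the bound on determinants gives $S_1=H$.
Hence any pair in $H$ can be added to $R$.
For the enlarged system the sets $S_i$ can only grow, so the argument of this paragraph shows that they are
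again equal to $H$. We can therefore add the three pairs one after another.
\qed

{\it Proof of Theorem \ref{th:circuit}}\/.
Item 2 follows from item 1 with $b_0=-c_0$, because $Z(\beta+c_0)Z(\beta-c_0)\le Z(\beta)^2$ by
Lemma \ref{lm:pair}. We prove item 1.

A {\it frame} consists of a subspace $W\subset\R^d$, a partition of the columns of $A$ into parts
$E_\nu$ with linear spans $V_\nu$, and links $H_\nu$ of short vectors, subject to three conditions.
\begin{itemize}
\item[(a)] If $v_\nu\in V_\nu$ and $\sum v_\nu\in W$, then every $v_\nu$ lies in $W$.
\item[(b)] $H_\nu$ spans $L_\nu=V_\nu\cap W$.
\item[(c)] $R=\bigcup H_\nu$ is a unimodular system in $W$ with lattice $\Lambda\cap W$.
\end{itemize}
We show, by induction on $\dim W$, that in every frame (\ref{eq:path}) holds for linearly independent
$b_1,\ldots,b_k\in R$ with the sum $b_0\in R$.
The theorem is the case where $W=\R^d$ and the parts are single columns.
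We may assume $k\ge2$, and hence $\dim W\ge2$.

Let $y$ be a cocircuit form of $\pm A$. Its kernel is the sum of its intersections with the $V_\nu$.
By (a), $W\cap{\rm Ker}\,y$ is then the sum of the spaces $L_\nu\cap{\rm Ker}\,y$.
Each of these is spanned by elements of $H_\nu$, because a form with values $0,\pm1$ on a hexagon vanishes on
one of its pairs. Therefore
\begin{equation} \label{eq:restrict}
 \mbox{$y|_W$ is zero or a cocircuit form of $R$.}
\end{equation}

{\it Case 1: $R$ has a separation of order at most $2$.}
Take $(W_1,W_2)$, $L$ and $H$ as in Lemma \ref{lm:sep}.
The elements of $H$ are short by (\ref{eq:restrict}).
Each $H_\nu$ lies in $W_1$ or in $W_2$, since two of the three pairs of a hexagon lie on the same side.
Let $W_2'\subset W_2$ be the sum of those $L_\nu$ which are not contained in $W_1$.
Then $(W_1,W_2')$ is a separation, and the minimality gives $W_1\cap W_2'=L$.
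Merge the corresponding parts into one part. By (a), its span meets $W$ in $W_2'$ and so meets $W_1$ in $L$.
Give it the link $H$ and keep the other parts.
We obtain a frame on $W_1$ with the system $(R\cup H)\cap W_1$.
In the same way we obtain a frame on $W_2$ with the system $(R\cup H)\cap W_2$.

We may assume $b_0\in W_1$. Set $I=\{j\,|\,b_j\notin W_1\}$.
If $I$ is empty, the induction hypothesis applies. Otherwise
$$
 t=\sum_{j\in I}b_j=b_0-\sum_{j\ge1,\ j\notin I}b_j
$$
is a non-zero vector of $L$. We claim that $t\in H$.
The sets $\{b_j\,|\,j\in I\}$ and $\{b_j\,|\,j\notin I\}$, the latter including $b_0$, are linearly independent,
and their spans meet in $\R t$. Since $\dim L\le2$, one of the two spans meets $L$ in $\R t$ only.
Let $K$ be the span of all elements of that set but one. Then $K\cap L=0$, and the omitted element is congruent
to $\pm t$ modulo $K$. The quotient of $R\cup H$ by $K$ shows that $H\cup\{\pm t\}$ is unimodular.
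Hence $t\in H$.

Now apply the induction hypothesis in $W_2$ to $t=\sum_{j\in I}b_j$, and in $W_1$ to
$b_0=t+\sum_{j\ge1,\,j\notin I}b_j$. Together these give (\ref{eq:path}).

In the remaining cases $R$ has no separation of order at most $2$.

{\it Case 2: $R$ is graphic.}
We identify $R$ with the set of vectors $\pm(e_s-e_{s'})$ for the edges $ss'$ of a connected graph.
The cocircuit forms of $R$ are sums of coordinates over sets of vertices.
By (\ref{eq:restrict}), $e_s-e_{s'}$ is short for any two vertices $s,s'$.
After reordering, $b_1,\ldots,b_k$ form a directed path, so each partial sum $t_j=b_1+\cdots+b_j$ is short.
Lemma \ref{lm:pair} gives
$Z(\beta+t_{j-1})Z(\beta+b_j)\le Z(\beta+t_j)Z(\beta)$, and (\ref{eq:path}) follows.

{\it Case 3: $R$ is cographic.}
Here the partial sums need not be short, and we treat all $k$ factors at once.
There is a connected directed graph such that $R=\{\pm r_e\}$, where $e$ runs over the edges, and the integer
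relations among the $r_e$ are generated by the vertex relations
\begin{equation} \label{eq:vertex}
 \sum_e\epsilon_{v,e}\,r_e=0 .
\end{equation}
Here $\epsilon_{v,e}$ is $1$ if $v$ is the head of $e$, $-1$ if it is the tail, and $0$ otherwise.
The graph has no loops, because there is no separation of order $0$.
All degrees are at least $3$, because the matroid is simple.

A hexagon in $R$ comes from a minimal edge cut with three edges. We claim that one side of this cut is a
single vertex. Otherwise, by the bound on degrees, each side contains a cycle.
Let $W_i$ be spanned by the $r_e$ for the edges in the cut and those inside side $i$.
A cycle inside the other side gives a non-zero linear form vanishing on $W_i$, so $W_i$ is proper.
Each relation (\ref{eq:vertex}) involves only one side and the cut, so $W_1\cap W_2$ is the plane of the hexagon.
This would be a separation of order $2$.

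Merging parts with the same link, we may thus assume that the parts with a pair are indexed by distinct edges,
and the parts with a hexagon by distinct vertices of degree $3$. We call these vertices {\it marked}.
Fix $u^0\in\N^n$ with $Au^0=\beta$. Let $Z_\nu$ be the sum (\ref{eq:Zw}) with $w_i$ replaced by the indicator
function of $0$ for the columns outside $E_\nu$, and set
$$
 F_\nu(x)=Z_\nu\Bigl(x+\sum_{i\in E_\nu}u^0_ia_i\Bigr),\qquad x\in\Lambda\cap L_\nu=\Z H_\nu .
$$
By (a), for $b\in\Lambda\cap W$ we have
\begin{equation} \label{eq:conv}
 Z(\beta+b)=\sum_{x_\nu\in\Z H_\nu,\ \sum x_\nu=b}\ \prod_\nu F_\nu(x_\nu).
\end{equation}
Lemma \ref{lm:balance} applies to each $F_\nu$.
The parts with the empty link contribute a positive constant, which we omit.
For an edge $e$ with no part, we insert a factor $F_e$ equal to the indicator function of $0$ on $\Z r_e$.
It also satisfies the conclusion of Lemma \ref{lm:balance}.

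We parameterize (\ref{eq:conv}) by integer heights $x_{v,e}$, one at each end $v$ of each edge $e$.
At an unmarked vertex all heights are required to be equal. At a marked vertex the three heights are free.
For an integer vector $z=(z_e)$, set
$$
 f_z(x)=\prod_e F_e\Bigl(\bigl(z_e+\sum_v\epsilon_{v,e}x_{v,e}\bigr)r_e\Bigr)
 \prod_{v\ {\rm marked}}F_v\Bigl(-\sum_e\epsilon_{v,e}x_{v,e}\,r_e\Bigr).
$$
By (\ref{eq:vertex}), the arguments add up to $b=\sum z_er_e$.
Conversely, take a decomposition of $b$ in (\ref{eq:conv}).
Its terms at the marked vertices determine the heights up to one constant for each vertex.
Since (\ref{eq:vertex}) generates all relations, its edge terms then determine these constants up to a
common shift.

Orient the graph so that $b_0=r_{e_0}$, and fix the height at the head of $e_0$ to be $0$.
Then $\sum_xf_z(x)=Z(\beta+\sum z_er_e)$.
Let $z^0$ be the unit vector of $e_0$. Choose $z^1,\ldots,z^k$ with $\sum_ez^j_er_e=b_j$ and
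$z^1+\cdots+z^k=z^0$; this is done by choosing $z^2,\ldots,z^k$ first.
For heights $x^1,\ldots,x^k$ with the sum $s$, put $\bar x^l=\lfloor(s+l{\bf 1})/k\rfloor$.
We claim that
\begin{equation} \label{eq:round}
 \prod_{j=1}^k f_{z^j}(x^j)\le f_0(\bar x^0)\cdots f_0(\bar x^{k-2})\,f_{z^0}(\bar x^{k-1}).
\end{equation}
Since $\sum_l\bar x^l=s$, the $k$ arguments of each $F_e$ and each $F_v$ have the same sum on both sides.
We check the other condition of Lemma \ref{lm:balance} on the right-hand side.
\begin{itemize}
\item For $l>l'$, the entries of $\bar x^l-\bar x^{l'}$ are $0$ or $1$.
So two arguments of $F_v$ differ by $0$ or by an element of its hexagon.
\item For $e\ne e_0$, the coefficient of $r_e$ is $\lfloor(s'+l)/k\rfloor-\lfloor(s''+l)/k\rfloor$, where
$s'$ and $s''$ are the entries of $s$ at the head and the tail.
This is the floor or the ceiling of $(s'-s'')/k$.
\item For $e=e_0$, the same formula holds with $s'=1$, because $\lfloor(1+l)/k\rfloor$ is $1$ for $l=k-1$ and
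$0$ otherwise.
\end{itemize}
This proves (\ref{eq:round}), and Lemma \ref{lm:PL} turns it into (\ref{eq:path}).

{\it Case 4: the matroid of $R$ is $R_{10}$.}
This matroid has no circuit of three elements, so each link is empty or a pair.
Choose in each $V_\nu$ a complement $K_\nu$ of $L_\nu$ spanned by columns in $E_\nu$.
By (a), $\R^d$ is the direct sum of $W$ and the $K_\nu$.
The projection to $W$ maps $E_\nu$ to a spanning set of $L_\nu$.
Hence $R_{10}$ is a minor of the matroid of $A$, and this case does not occur.
\qed

\section{Moment Map and Log-Affine Model} \label{sec:moment}

We return to the weights $p_i^x/x!$. A {\it circuit} of $A$ is a primitive integer vector
$g=g^+-g^-$ in ${\rm Ker}\,A$ with minimal support. For $q\in{\cal M}(p)$ we have $q^g=p^g$.

\begin{theorem} \label{th:main}
\begin{enumerate}
\item Let $A$ be unimodular and $R_{10}$-free. For every $\beta\in\N A$ and $p\in\R^n_{>0}$ there exists
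$q\in{\cal M}(p)$ such that
\begin{equation} \label{eq:box}
 \eta_i\le q_i\le\eta_i+1,\qquad i=1,\ldots,n,
\end{equation}
and such that $q_i<\eta_i+1$ whenever $U_i$ is not constant.
\item Let $A$ be any configuration matrix. If (\ref{eq:box}) has a solution $q\in{\cal M}(p)$ for every
$\beta\in\N A$ and $p\in\R^n_{>0}$, then $A$ is unimodular.
\end{enumerate}
\end{theorem}

{\it Proof}\/.
Set $\rho(b)=Z(\beta+b;p)/Z(\beta;p)$ and consider the linear inequalities for $\theta\in\R^d$
\begin{equation} \label{eq:LP}
 \theta\cdot b\le-\log\rho(b)\qquad(b\in\pm A,\ \rho(b)>0).
\end{equation}
By Farkas' lemma, they have a solution if $\sum\lambda_b\log\rho(b)\le0$ for every non-negative relation
$\sum\lambda_bb=0$ among these vectors. It is enough to check the extreme relations.
By unimodularity these are multiples of relations $c_0+\cdots+c_k=0$ with $c_1,\ldots,c_k$ linearly
independent, and the condition for them is (\ref{eq:cycle}).

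Take a solution $\theta$ and set $q_i=p_i\exp(\theta\cdot a_i)$. Then $q\in{\cal M}(p)$ and
$$
 p_i\,\rho(-a_i)\le q_i\le p_i/\rho(a_i).
$$
The contiguity relation $\partial Z(\beta;p)/\partial p_i=Z(\beta-a_i;p)$ shows that the left-hand side is
$\eta_i$. Keeping only the terms of $Z(\beta+a_i;p)$ which are divisible by $p_i$, we get
$$
 \rho(a_i)\ge p_i\,E\left[\frac1{U_i+1}\right]\ge\frac{p_i}{\eta_i+1}.
$$
The last inequality is Jensen's, and it is strict unless $U_i$ is constant. This proves item 1.

Suppose that $A$ is not unimodular. After renumbering, it has a circuit $g$ with $g_1\ge2$.
Set $u=g^+-e_1$ and $\beta=Au$. Since $g^-\ne0$, the vector $u+tg$ has a negative entry for every integer
$t\ne0$. Hence $u$ is the only table with $Au=\beta$ which is supported in ${\rm supp}(g)$.
Fix the $p_i$ for $i\in{\rm supp}(g)$ so that $p^g=1/2$, and let the other $p_i$ tend to $0$.
Then $\eta\to u$. If (\ref{eq:box}) always had a solution, we would have
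$$
 \frac12=q^g\ge\frac{\eta^{g^+}}{(\eta+{\bf 1})^{g^-}}\longrightarrow u^{g^+}\ge1,
$$
which is absurd.
\qed

{\it Remark} 3.
The interval $[0,1]$ in (\ref{eq:main}) cannot be replaced by a proper subinterval $[c,c']$.
Consider $r\times r$ tables with all marginal sums $1$ whose allowed cells form one cycle of length $2r$.
There are two tables, and their difference is a circuit $g$. Take $p^g=r$.
The means are $r/(r+1)$ on ${\rm supp}(g^+)$ and $1/(r+1)$ on ${\rm supp}(g^-)$.
Taking the $r$-th root of $(\eta+h)^g=r$ and letting $r\to\infty$ gives $1+c\le c'$.
\medbreak

\begin{corollary} \label{cor:hier}
A hierarchical log-linear model satisfies (\ref{eq:main}) for all $\beta$ and $p$ if and only if its
configuration is unimodular.
\end{corollary}

{\it Proof}\/.
Unimodular hierarchical models are classified in \cite{bs}, \cite{bo}.
By this classification, their matroids are obtained from free matroids and from the cycle and bond matroids of
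complete bipartite graphs by direct sums, repetition of columns, and Lawrence liftings.
Repetition adds parallel elements, and a Lawrence lifting replaces each element by two elements in series.
So these matroids are graphic or cographic, and hence $R_{10}$-free.
\qed

We do not know whether Theorems \ref{th:circuit} and \ref{th:main} hold for all unimodular $A$.
The following weaker statement does. Its proof uses the capacity method of Gurvits \cite{gurvits}.

\begin{proposition} \label{prop:all}
If $A$ is unimodular, then for every $\beta\in\N A$ and $p\in\R^n_{>0}$ there exists $h\in[-1,1]^n$ with
$\eta+h\in{\cal M}(p)$.
\end{proposition}

{\it Proof}\/.
Set $\capa(\gamma,\alpha)=\inf_{x>0}Z(\gamma;x)/x^\alpha$. We claim that
\begin{align}
 \capa(\gamma+a_i,\alpha+e_i)&\ge\capa(\gamma,\alpha)/(\alpha_i+1) &&(\alpha_i\ge0), \label{eq:up}\\
 \capa(\gamma-a_i,\alpha-e_i)&\ge(\alpha_i-1)\,\capa(\gamma,\alpha) &&(\alpha_i>1). \label{eq:down}
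\end{align}
Integrating the contiguity relation in $x_i$ from $0$ gives (\ref{eq:up}).

For (\ref{eq:down}), fix the other variables and write $Z(\gamma;x)=f(t)$ with $t=x_i$.
Suppose that $f(t)\ge Ct^{\alpha_i}$ for all $t>0$, where $C>0$.
We must show that $Q(t)=f'(t)/t^{\alpha_i-1}$ is at least $(\alpha_i-1)C$.
The function $m(t)=tf'(t)/f(t)$ is non-decreasing and tends to $\deg f\ge\alpha_i$.
Where $m\ge\alpha_i-1$, the bound holds because $Q=mf/t^{\alpha_i}$.
On the remaining initial interval $Q$ is decreasing, so the bound holds there too.
Indeed, Lemma \ref{lm:pair} gives $ff''\le(f')^2$, and so $tQ'/Q\le m-\alpha_i+1<0$.

By the convexity of $\log Z(\beta;x)$ in $\log x$, we have $\capa(\beta,\eta)=Z(\beta;p)/p^\eta$.
Let $g$ be a circuit with $\eta_i>1$ on ${\rm supp}(g^-)$.
Applying (\ref{eq:up}) or (\ref{eq:down}) once for each $i\in{\rm supp}(g)$, we obtain
$$
 \frac{(\eta-{\bf 1})^{g^-}}{(\eta+{\bf 1})^{g^+}}\,\frac{Z(\beta;p)}{p^\eta}
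 \le\capa(\beta,\eta+g)\le\frac{Z(\beta;p)}{p^{\eta+g}} .
$$
Thus $p^g\le(\eta+{\bf 1})^{g^+}/(\eta-{\bf 1})^{g^-}$.
By Farkas' lemma, these inequalities give $q\in{\cal M}(p)$ with $q_i\le\eta_i+1$ for all $i$ and
$q_i\ge\eta_i-1$ for all $i$ with $\eta_i>1$. For the other $i$ the lower bound is automatic.
\qed

\section{Conditional MLE and Mode} \label{sec:mle}

\begin{theorem} \label{th:mode}
Let $A$ be unimodular and $R_{10}$-free. If the mean $E[U]$ of an $A$-hypergeometric distribution is an
integer vector $u$, then $P(U=u)>P(U=u')$ for every $u'\ne u$.
\end{theorem}

{\it Proof}\/.
Take $q$ as in Theorem \ref{th:main}. Replacing $p$ by $q$ does not change the distribution.
Since $u_i\le q_i\le u_i+1$, the sequence $q_i^x/x!$ attains its maximum at $x=u_i$.
Let $u'\ne u$ be a table with $Au'=Au$. The two tables have the same total, so $u'_j>u_j$ for some $j$.
Then $U_j$ is not constant, and $q_j<u_j+1$. Hence the $j$-th factor of $q^{u'}/u'!$ is strictly smaller
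than that of $q^u/u!$, and no factor is larger.
\qed

For an observed table $u$, the conditional MLE $\hat p$ is characterized by $E[U]=u$.
Thus, whenever $\hat p$ exists, the observed table is the most probable one under $\hat p$.
Consider the exact test which orders tables by their probabilities, as Fisher's test does.
Its $p$-value at $\hat p$ is $1$, so the confidence regions obtained from it contain $\hat p$ at every level.

The next theorem also covers submodels, such as a common odds ratio or a linear-by-linear association.

\begin{theorem} \label{th:mle}
Let $A$ be unimodular and $R_{10}$-free, and let $u\in\N^n$ be an observed table.
\begin{enumerate}
\item Let $\log p=\xi_0+B\tau$, where $\xi_0\in\R^n$ and $B$ is any real matrix with $n$ rows.
Suppose that $\hat\tau$ maximizes the conditional likelihood of $u$.
Then there exist $h\in[0,1]^n$ and $\hat\theta\in\R^d$ such that $(\hat\tau,\hat\theta)$ maximizes the
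Poisson log-likelihood of the table $u+h$,
$$
 \sum_{i=1}^n\bigl((u_i+h_i)\log q_i-q_i\bigr),\qquad\log q=\xi_0+B\tau+A^T\theta .
$$
\item If the conditional MLE exists for unrestricted $p$, then it has a representative $\hat p=u+h$ with
$h\in[0,1]^n$. In particular, for every $g\in{\rm Ker}\,A$ with $u_i>0$ on ${\rm supp}(g)$,
$$
 \frac{u^{g^+}}{(u+{\bf 1})^{g^-}}\le\hat p^{\,g}\le\frac{(u+{\bf 1})^{g^+}}{u^{g^-}} .
$$
\end{enumerate}
\end{theorem}

{\it Proof}\/.
At $\hat\tau$ we have $B^T\eta=B^Tu$ and $A\eta=Au$.
Take $q=\eta+h$ from Theorem \ref{th:main}, and write $\log q=\xi_0+B\hat\tau+A^T\hat\theta$.
The Poisson log-likelihood is concave in $(\tau,\theta)$.
Its gradient at $(\hat\tau,\hat\theta)$ consists of $B^T(u+h-q)$ and $A(u+h-q)$, and both vanish.
This proves item 1. If $B$ is the identity matrix, then $\eta=u$ and $q=u+h$, which gives item 2.
\qed

{\it Remark} 4.
Adding small quantities to the cells is a classical way to reduce the asymptotic bias of an estimate;
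see \cite{firth}. Theorem \ref{th:mle} shows that, for our class of $A$, conditioning is exactly an
adjustment of this form. The vector $h$ depends on the data, and we give no closed formula for it.
Item 2 shows that the initial value proposed in \cite{tkt}, which is equivalent to $p=u$, is within one count
of an exact solution in every cell.

\begin{example}\rm
The configuration of two-way tables with any pattern of structural zeros is graphic.
Suppose that the conditional MLE of such a table exists, and that the table contains a $2\times2$ subtable
with positive rows $(a,b)$ and $(c,e)$. The estimate of the odds ratio of this subtable, computed from the
whole table, lies between
$$
 \frac{ae}{(b+1)(c+1)}\quad\mbox{and}\quad\frac{(a+1)(e+1)}{bc},
$$
whatever the size of the table and its other entries.
The model of no three-way interaction for $2\times J\times K$ tables is a Lawrence lifting of the two-way
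model, so our theorems apply to it as well.
\end{example}

\begin{example}\rm
Theorem \ref{th:mode} can fail when $A$ is not unimodular. Let
$$
 A=\begin{pmatrix}1&1&1&1\\0&1&1&2\end{pmatrix},\quad u=(M,1,2,M),\quad
 p=\Bigl(M+1,\frac x3,\frac{2x}3,M+1\Bigr),
$$
and $\beta=Au$. The sum $S=U_2+U_3$ is odd, and $E[U]=u$ holds if and only if $E[S]=3$.
For $-1\le j\le M$, the probability of $S=2j+3$ is proportional to
$$
 \frac{x^{2j+3}}{(2j+3)!}\left(\frac{M!}{(M-j)!\,(M+1)^j}\right)^2 .
$$
The factor in parentheses is at most $1$ and tends to $1$ as $M\to\infty$. Hence $E[S]\to x\coth x$.
Now $3\coth3>3$, and $E[S]\to1$ as $x\to0$.
So for large $M$ we have $E[S]=3$ at some $x<3$.
At this parameter the mean is $u$, but the table $(M+1,0,1,M+1)$ is more probable than $u$ by the factor
$9/x^2>1$.
\end{example}

\end{document}
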